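# Posterior Consistency in Sparse Factor Models with More Factors than Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known convergence rates for factor models with sparse loading columns are informative only when the factor dimensionality $k$ is much smaller than the sample size $n$. We ask whether $k$ needs to be small at all. Suppose that each factor loads on at most $s$ of the $p$ variables and each variable loads on at most $d$ factors. With no restriction on $k$, we show that the minimax rate for the covariance matrix in spectral norm is $d\sqrt{s\log p/n}$. There is a prior whose posterior attains this rate. Under an eigengap of the same order, the posterior can also recover the exact factor dimensionality, which may be as large as $p-1$. When $k$ is restricted and $d$ is not, we show that the known rate $\sqrt{sk\log p/n}$ is minimax if and only if $sk^2\log p=O(n)$. Beyond that point, a rate with exponent $n^{-3/8}$ appears.

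**Keywords:** covariance matrix, factor dimensionality, factor model, minimax rate, posterior consistency, posterior contraction rate.

## 1 Introduction

In the Gaussian factor model, we observe independent $p$-dimensional vectors

$$\mathbf Y_1,\dots,\mathbf Y_n\sim \mathsf N(\mathbf 0,\boldsymbol\Sigma),\qquad \boldsymbol\Sigma=\mathbf B\mathbf B^\top+\sigma^2\mathbf I, \tag{1.1}$$

where $\mathbf B$ is a $p\times k$ loading matrix. When $p>n$, it is common to assume that each column of $\mathbf B$ has at most $s$ nonzero entries. In this introduction we take $\|\boldsymbol\Sigma\|$ to be bounded.

Pati et al. (2014) studied posterior contraction in spectral norm under this assumption and proved a minimax lower bound for bounded $k$. Gao and Zhou (2015) obtained the rate $\sqrt{sk\log p/n}$ for orthogonal columns. Ohn and Kim (2022) gave the same rate without orthogonality and left its optimality open. They also gave posterior consistency of the factor dimensionality under an eigengap of order $\sqrt{s^2k\log p/n}$. Loading matrices with few nonzero rows were treated by Cai et al. (2015) and Ohn et al. (2024).

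All these results need $k$ to be much smaller than $n$. Yet the prior of Ohn and Kim (2022) is defined on $p\times\infty$ matrices, and their assumption (A3) admits almost $p/2$ factors. It is the convergence rate that excludes such values of $k$. Growth in $k$ is unavoidable under the Frobenius loss (Vu and Lei, 2013). We ask whether it is also unavoidable for estimation in spectral norm and for counting the factors.

The answer depends on the *overlap* $d$, the largest number of factors on which one variable loads. Many factors with small overlap arise naturally. Under the two-parameter Indian buffet process of Ghahramani et al. (2007), each row has a Poisson number of nonzero entries, while the number of nonzero columns can be of order $p$.

Two existing approaches apply to this setting. Since $\boldsymbol\Sigma$ has at most $sd$ nonzero entries in each row, thresholding achieves the rate $sd\sqrt{\log p/n}$ (Bickel and Levina, 2008), which is optimal for general sparse covariance matrices (Cai and Zhou, 2012). Bing et al. (2020) recover a growing number of factors, but require pure variables for each of them.

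We require neither pure variables nor identifiability of the loadings. With $\epsilon=\sqrt{s\log p/n}$, we obtain the following rates.

| Regime | Rate in spectral norm |
|---|---|
| $d\le 1/\epsilon$ and $k\ge d^3$ | $d\epsilon$ |
| $d\le 1/\epsilon$ and $d\le k\le d^3$ | $(kd)^{1/4}\epsilon$ |
| $d=k>1/\epsilon$ | $\min\{1,\ k^{1/4}\epsilon^{3/4}+\sqrt{k/n}\}$ |

Each is minimax within a factor $\log p$. The first is minimax up to constants when $k$ is unrestricted, and the second when $d=k$. The first rate does not depend on $k$ and improves on thresholding by $\sqrt s$. For example, if $p=n^2$, $k=n^{1.5}$, $s=n^{0.6}$ and $d=n^{0.1}$, both $\sqrt{sk\log p/n}$ and the thresholding rate diverge, whereas $d\epsilon$ is of order $n^{-0.1}\sqrt{\log n}$. The case $d=k$ is the class of Ohn and Kim (2022), so their optimality question is answered as a by-product.

Section 2 gives the assumptions and the main tool, which turns Frobenius bounds on principal submatrices into a spectral bound. Section 3 states the results, and Section 4 discusses their limits. The proofs are in Appendix A.

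### 1.1 Notation

Let $[p]=\{1,\dots,p\}$ and $a\wedge b=\min\{a,b\}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm and $\langle\cdot,\cdot\rangle$ for the trace inner product. The eigenvalues of a symmetric matrix are $\lambda_1\ge\lambda_2\ge\cdots$. For $T\subset[p]$, $\mathbf A_T$ is the principal submatrix indexed by $T$, and $\mathbb R^T$ is the space of vectors supported on $T$. The orthogonal projection onto a subspace $V$ is $\mathbf P_V$.

For a loading matrix, $d_j(\mathbf B)$ is the number of nonzero entries in row $j$, and $\mathsf K^+(\mathbf B)$ is the number of nonzero columns. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$. Constants are absolute, except that those in the lower bounds may depend on $\delta$ in (B3) below.

## 2 Assumptions and local fit

### 2.1 Assumptions

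Let $\mathcal B(p,k,s,d)$ be the set of $p\times k$ matrices with at most $s$ nonzero entries in each column and at most $d$ in each row. Zero columns are allowed, so $k$ is only an upper bound on the factor dimensionality. For $\theta=(\mathbf B,\sigma^2)$, write $\boldsymbol\Sigma_\theta=\mathbf B\mathbf B^\top+\sigma^2\mathbf I$. Given $c\ge c_0>0$, define the compact set

$$\Theta:=\{\theta:\mathbf B\in\mathcal B(p,k,s,d),\ \sigma^2\ge c_0,\ \|\boldsymbol\Sigma_\theta\|\le c\}. \tag{2.1}$$

For $d=k$ this gives the class (2.2) of Ohn and Kim (2022). They require $\sigma^2>c_0$, which makes no difference to our bounds.

The quantities $p,k,s,d,c$ may depend on $n$. We use the following assumptions.

- **(B1)** $p>n\ge4$, $s\ge2$ and $s\log p\le n$.
- **(B2)** $1\le d\le k\le p^2$.

The bound $k\le p^2$ does not restrict the covariance matrix. By Carathéodory's theorem, $\mathbf B\mathbf B^\top$ can always be represented with at most $p(p+1)/2$ rescaled columns of $\mathbf B$. We therefore call $k=p^2$ the case of *unrestricted* $k$.

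Define

$$\epsilon:=\sqrt{\frac{s\log p}{n}},\qquad D:=\lfloor d\wedge\epsilon^{-1}\rfloor,\qquad \rho:=\epsilon\min\{D,(kD)^{1/4}\}, \tag{2.2}$$

and

$$\bar\rho:=\begin{cases}\rho&\text{if }d\epsilon\le1,\\ \rho+\big(1\wedge\sqrt{k/n}\big)&\text{if }d\epsilon>1.\end{cases} \tag{2.3}$$

The next assumption is used only for lower bounds.

- **(B3)** $c>2c_0$, and $sD^2\le p^{1-\delta}$ for a fixed $\delta\in(0,1)$.

Since $sD^2\le n$, its second part holds whenever $n\le p^{1-\delta}$.

### 2.2 Local fit and its properties

Let $\mathbf S_1$ and $\mathbf S_2$ be the sample second moment matrices of the first $\lfloor n/2\rfloor$ observations and of the remaining ones. Put $\phi(x)=\sqrt{x/n}+x/n$.

With many factors, the total Frobenius error cannot be small. We instead control each principal submatrix in terms of the number of loadings that enter it.

**Definition 2.1.** A parameter $\theta\in\Theta$ *fits locally* if, for every nonempty $T\subset[p]$ and every $\theta'=(\mathbf B',\sigma'^2)\in\Theta$,

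$$\big|\langle(\mathbf S_1-\boldsymbol\Sigma_\theta)_T,(\boldsymbol\Sigma_\theta-\boldsymbol\Sigma_{\theta'})_T\rangle\big|\le\frac14\|(\boldsymbol\Sigma_\theta-\boldsymbol\Sigma_{\theta'})_T\|_{\mathrm F}^2+C_0c^2\frac{\log p}{n}\sum_{j\in T}\{1+d_j(\mathbf B')\} \tag{2.4}$$

and

$$\|(\mathbf S_1-\boldsymbol\Sigma_\theta)_T\|\le C_0c\,\phi(|T|\log p). \tag{2.5}$$

Here $C_0$ is a sufficiently large absolute constant.

Submatrix conditions like (2.5) were used by Cai et al. (2015).

**Lemma 2.1.** *Assume (B1) and (B2). If the data are generated from $\theta_0\in\Theta$, then $\theta_0$ fits locally with probability at least $1-1/p$.*

The next lemma removes the dependence on $k$. It is a weighted version of the orientation bound for the spectral radius of a sparse graph (Hayes, 2006).

**Lemma 2.2.** *Let $\boldsymbol\Delta$ be a symmetric $p\times p$ matrix and let $\mathbf W=\operatorname{diag}(w_1,\dots,w_p)$ with $w_j>0$. Suppose that row $j$ of $\boldsymbol\Delta$ has at most $sw_j$ nonzero entries, and that $\|\boldsymbol\Delta_T\|_{\mathrm F}^2\le\eta\sum_{j\in T}w_j$ for every $T\subset[p]$. Then*

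$$\|\mathbf W^{-1/2}\boldsymbol\Delta\mathbf W^{-1/2}\|\le2\sqrt{s\eta}.$$

**Corollary 2.3.** *Assume (B1) and (B2). Suppose that $\theta$ and $\theta'$ both fit locally, and put $w_j=2+d_j(\mathbf B)+d_j(\mathbf B')$. Then*

$$\|\mathbf W^{-1/2}(\boldsymbol\Sigma_\theta-\boldsymbol\Sigma_{\theta'})\mathbf W^{-1/2}\|\lesssim c\epsilon. \tag{2.6}$$

*If moreover $d\epsilon\le1$, then $\|\boldsymbol\Sigma_\theta-\boldsymbol\Sigma_{\theta'}\|\lesssim c\rho$.*

Thus, when $d\epsilon\le1$, any locally fitting parameter estimates the covariance matrix at rate $c\rho$.

## 3 Asymptotic properties and optimality

For a prior $\Pi$, let $\Pi(\cdot\mid\mathbf Y_{1:n})$ be the ordinary posterior under (1.1), based on all $n$ observations.

### 3.1 Posterior contraction rate of the covariance matrix

**Theorem 3.1.** *Assume (B1) and (B2), and let $\Theta_0$ be a nonempty closed subset of $\Theta$. For a sufficiently large absolute constant $M$, put*

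$$e_\Pi(\theta_0):=\mathbb E_{\theta_0}\Big[\Pi\big(\|\boldsymbol\Sigma_\theta-\boldsymbol\Sigma_{\theta_0}\|>Mc\bar\rho\ \big|\ \mathbf Y_{1:n}\big)\Big].$$

*(i) Every prior $\Pi$ on $\Theta_0$ satisfies $\int e_\Pi\,d\Pi\le5/p$.*

*(ii) There is a prior $\Pi_n$ on $\Theta_0$, not depending on the data, such that $\sup_{\theta_0\in\Theta_0}e_{\Pi_n}(\theta_0)\le5/p$.*

The number of nonzero loadings may be far larger than $n$, so we do not use the usual argument by prior mass and tests. Part (i) uses the classical exchangeability of the true parameter and a posterior draw. Part (ii) follows from the minimax inequality of Fan (1972) and is not constructive. Xu and Zeevi (2023) choose priors for frequentist guarantees in a related spirit.

### 3.2 Posterior consistency of the factor dimensionality

For $\zeta>0$, let $\Theta^\star(\zeta)$ be the set of $\theta\in\Theta$ such that the Gram matrix of the nonzero columns of $\mathbf B$ has no eigenvalue below $\zeta$. This is the closed version of the eigengap condition of Ohn and Kim (2022).

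**Theorem 3.2.** *Assume (B1), and let $k=p-1$ and $d\epsilon\le1$. If*

$$\zeta>2Mc\,d\sqrt{\frac{s\log p}{n}}, \tag{3.1}$$

*then the prior of Theorem 3.1(ii) for $\Theta_0=\Theta^\star(\zeta)$ also satisfies*

$$\sup_{\theta_0\in\Theta^\star(\zeta)}\mathbb E_{\theta_0}\Big[\Pi_n\big(\mathsf K^+(\mathbf B)\ne\mathsf K^+(\mathbf B_0)\ \big|\ \mathbf Y_{1:n}\big)\Big]\le\frac5p.$$

Condition (3.1) does not involve the true factor dimensionality. For fixed $s,d,c,\zeta$, a sample of size $O(\log p)$ determines any number of factors from $0$ to $p-1$ exactly. For bounded $d$ and under (B3), the order of (3.1) is already necessary for distinguishing one factor from none (Cai et al., 2015, Proposition 2).

### 3.3 Minimax lower bounds

Let

$$\mathcal R:=\inf_{\widehat{\boldsymbol\Sigma}}\sup_{\theta\in\Theta}\mathbb E_\theta\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma_\theta\|.$$

The posterior mean under Theorem 3.1(ii) has risk at most $Mc\bar\rho+5c/p$. Hence $\mathcal R\lesssim c\bar\rho$.

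**Theorem 3.3.** *Assume (B1)–(B3). Then:*

*(a) $\mathcal R\gtrsim c\rho/\log p$.*

*(b) If $k\ge p^\delta D^3$, then $\mathcal R\gtrsim cD\epsilon$.*

*(c) $\mathcal R\gtrsim c\sqrt D\,\epsilon$.*

*(d) $\mathcal R\gtrsim c\,(1\wedge\sqrt{d/n})$.*

*In particular, for unrestricted $k$,*

$$\mathcal R\asymp c\min\Big\{1,\ d\sqrt{\frac{s\log p}{n}}\Big\}. \tag{3.2}$$

The least favorable matrices in the proof contain *hub* variables, each loading on $D$ factors. Many individually undetectable loadings add up in the covariances with these hubs. To analyze them, we adapt the row-by-row mixture method of Cai and Zhou (2012).

### 3.4 Unrestricted overlap

We now take $d=k$ and return to the question left open in Section 3.1 of Ohn and Kim (2022).

**Corollary 3.4.** *Let $d=k$, assume (B1)–(B3), and let $n\to\infty$.*

*(i) If $sk^2\log p=O(n)$, then $\mathcal R$ is of exact order $c\sqrt{sk\log p/n}$.*

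*(ii) If $sk^2\log p/n\to\infty$, then $\mathcal R=o\big(c\sqrt{sk\log p/n}\big)$. In this case $\mathcal R$ equals*

$$c\min\Big\{1,\ k^{1/4}\Big(\frac{s\log p}{n}\Big)^{3/8}+\sqrt{\frac kn}\Big\}$$

*within a factor $O(\log p)$.*

Their assumption (A2) implies the condition in (i) when $k\lesssim s$, so their rate is minimax in that case. By (ii), even with no bound on the overlap, $\mathcal R/c\to0$ whenever $k=o\big(n\wedge\{n/(s\log p)\}^{3/2}\big)$. Ignoring logarithms, this permits up to $n^{4/3}$ nonzero loadings.

## 4 Concluding remarks

When the overlap is controlled, neither covariance estimation in spectral norm nor exact recovery of the factor dimensionality requires fewer factors than observations.

Several questions remain. The prior in Theorem 3.1(ii) is not explicit and depends on the parameters of the class. We make no claim of computational tractability. The intermediate rates are determined only within a logarithmic factor, and a larger gap remains when $1/\epsilon<d<k$ and $\sqrt{k/n}$ dominates $\rho$. We also do not know whether the linear dependence on $d$, which is sharp in (3.2), is sharp in the eigengap (3.1).

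## Appendix A: Proofs

Write $L=\log p$. In Appendices A.1 and A.2 we rescale so that $c=1$, and write $\boldsymbol\Sigma_i=\boldsymbol\Sigma_{\theta_i}$.

### A.1 Proofs for Section 2

Let $\mathbf S$ be $\mathbf S_1$ or $\mathbf S_2$. For a fixed symmetric $\mathbf H$ and $x>0$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) gives

$$|\langle\mathbf S-\boldsymbol\Sigma_0,\mathbf H\rangle|\le C\big(\|\mathbf H\|_{\mathrm F}\sqrt{x/n}+\|\mathbf H\|x/n\big) \tag{A.1}$$

with probability at least $1-2e^{-x}$. Apply this to $\mathbf H=\mathbf v\mathbf v^\top$, with $\mathbf v$ in a $1/4$-net of the unit sphere of a fixed subspace $V$. It follows that

$$\|\mathbf P_V(\mathbf S-\boldsymbol\Sigma_0)\mathbf P_V\|\le C\phi(\dim V+x) \tag{A.2}$$

with probability at least $1-2e^{-x}$.

**Proof of Lemma 2.1.** Use (A.2) with $V=\mathbb R^T$ and $x=4|T|L$. A union bound shows that (2.5) holds for all $T$, with an absolute constant, except with probability $2\sum_{t\ge1}p^{-3t}$. Taking $|T|\le2$, all entries of $\mathbf S_1-\boldsymbol\Sigma_0$ are then bounded by an absolute constant.

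For (2.4), consider $T$ and $\theta'$, and put

$$N=\sum_{j\in T}\{1+d_j(\mathbf B')\},\qquad \mathbf H=(\boldsymbol\Sigma_0-\boldsymbol\Sigma_{\theta'})_T.$$

The entries of $\mathbf B'$ and the number $\sigma'^2$ lie in $[-1,1]$. Round them toward zero to multiples of $p^{-5}$, and let $\widetilde{\mathbf H}$ be the resulting version of $\mathbf H$. Since $k\le p^2$, every entry of $\mathbf H-\widetilde{\mathbf H}$ is at most $3p^{-3}$ in absolute value. In particular, $\|\mathbf H-\widetilde{\mathbf H}\|_{\mathrm F}\le3p^{-2}$ and $\|\widetilde{\mathbf H}\|\le2$.

For given $N$, the pair $(T,\widetilde{\mathbf H})$ is determined by at most $N$ row indices, at most $N$ triples (row, column, rounded loading), and the rounded variance. The number of such pairs is at most

$$p^N\{pk(2p^5+1)\}^N(p^5+1)\le p^{16N}.$$

Apply (A.1) to each of them with $x=20NL$. Except with probability $2\sum_{N\ge1}p^{-4N}$, they all satisfy

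$$|\langle(\mathbf S_1-\boldsymbol\Sigma_0)_T,\widetilde{\mathbf H}\rangle|\le\tfrac18\|\widetilde{\mathbf H}\|_{\mathrm F}^2+CNL/n.$$

Replacing $\widetilde{\mathbf H}$ by $\mathbf H$ changes the left side by at most $C/p$. Also $\frac18\|\widetilde{\mathbf H}\|_{\mathrm F}^2\le\frac14\|\mathbf H\|_{\mathrm F}^2+3p^{-4}$. Since $p>n$, (2.4) follows. The total failure probability is at most $1/p$. ∎

**Proof of Lemma 2.2.** Every nonempty $T$ contains an index $j$ with $\sum_{l\in T}\Delta_{jl}^2\le\eta w_j$, since otherwise summing over $j\in T$ contradicts the hypothesis. Starting from $[p]$, remove such indices one at a time, and order $[p]$ by time of removal.

In this order, write $\boldsymbol\Delta=\mathbf U+\mathbf U^\top$, where $\mathbf U$ is upper triangular and carries half of the diagonal. Row $j$ of $\mathbf U$ has squared norm at most $\eta w_j$, and column $l$ has at most $sw_l$ nonzero entries. By the Cauchy–Schwarz inequality, for every $\mathbf y$,

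$$\sum_j\frac{(\mathbf U\mathbf y)_j^2}{w_j}\le\eta\sum_j\sum_{l:U_{jl}\ne0}y_l^2\le s\eta\sum_lw_ly_l^2.$$

Thus $\|\mathbf W^{-1/2}\mathbf U\mathbf W^{-1/2}\|\le\sqrt{s\eta}$. Adding the transpose proves the claim. ∎

**Proof of Corollary 2.3.** Let $\boldsymbol\Delta=\boldsymbol\Sigma_\theta-\boldsymbol\Sigma_{\theta'}$. Applying (2.4) to both parameters gives

$$\|\boldsymbol\Delta_T\|_{\mathrm F}^2=\langle(\mathbf S_1-\boldsymbol\Sigma_{\theta'})_T,\boldsymbol\Delta_T\rangle-\langle(\mathbf S_1-\boldsymbol\Sigma_\theta)_T,\boldsymbol\Delta_T\rangle\le\frac12\|\boldsymbol\Delta_T\|_{\mathrm F}^2+\frac{C_0L}{n}\sum_{j\in T}w_j.$$

Row $j$ of $\boldsymbol\Delta$ has at most $1+sd_j(\mathbf B)+sd_j(\mathbf B')\le sw_j$ nonzero entries. Lemma 2.2 with $\eta=2C_0L/n$ gives (2.6).

Now let $d\epsilon\le1$, so that $D=d$. Since $w_j\le4d$, we have $\|\boldsymbol\Delta\|\lesssim d\epsilon$. It remains to treat the case $(kd)^{1/4}\le d$. Put

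$$t=\sqrt{k/d}\ge1,\qquad J=\{j:d_j(\mathbf B)+d_j(\mathbf B')>t\}.$$

Outside $J$ we have $w_j\le3t$. By (2.6), the submatrix of $\boldsymbol\Delta$ formed by the rows outside $J$ has norm $\lesssim\sqrt{td}\,\epsilon=\rho$. By symmetry, the same holds for the columns outside $J$. Finally $|J|\le2sk/t$, so $|J|L/n\le2\rho^2\le2$. Applying (2.5) to both parameters gives $\|\boldsymbol\Delta_J\|\lesssim\rho$. ∎

### A.2 Proofs of the posterior results

**Proof of Theorem 3.1(i).** Draw $\theta_0$ from $\Pi$ and generate the data from $\theta_0$. Given the data, draw $\theta_1$ from the full posterior and $\theta_2$ from the posterior based on the first half, independently of each other and of $\theta_0$. The parameter $\theta_2$ is used only in this proof.

Each $\theta_i$ has the same joint law with the first half of the data. By Lemma 2.1, all three fit locally with probability at least $1-3/p$. If $d\epsilon\le1$, Corollary 2.3 then gives $\|\boldsymbol\Sigma_1-\boldsymbol\Sigma_0\|\lesssim\bar\rho$.

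Suppose that $d\epsilon>1$, and put $r=k^{1/4}\epsilon^{3/4}$. Then $\rho\asymp1\wedge r$. Since $\|\boldsymbol\Sigma_1-\boldsymbol\Sigma_0\|\le1$, we may assume that $r\le1/3$ and $k\le n/3$.

For $J\subset[p]$, let $\mathbf P_J$ project onto the sum of $\mathbb R^J$ and the column space of $\mathbf B_2$. Given $(\theta_0,\theta_2)$, the second half of the data is still a sample from $\mathsf N(\mathbf 0,\boldsymbol\Sigma_0)$. Use (A.2) with $x=4(|J|+1)L$ and a union bound. With probability at least $1-1/p$, we obtain, for $i=0$,

$$\|\mathbf P_J(\mathbf S_2-\boldsymbol\Sigma_i)\mathbf P_J\|\lesssim\phi\big(k+(|J|+1)L\big)\quad\text{for all }J. \tag{A.3}$$

The triples $(\theta_0,\mathbf Y_{1:n},\theta_2)$ and $(\theta_1,\mathbf Y_{1:n},\theta_2)$ have the same law, so the same statement holds for $i=1$. We work on the intersection of these five events, which has probability at least $1-5/p$.

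Put $t=\sqrt{k\epsilon}\ge1$ and $J=\{j:\sum_{i=0}^2d_j(\mathbf B_i)>t\}$. Then

$$|J|L\le3skL/t=3nr^2\le n/3,$$

so $|J^c|>2k$. For $i=0,1$, (2.6) gives

$$\|(\boldsymbol\Sigma_i-\boldsymbol\Sigma_2)_{J^c}\|\lesssim t\epsilon=r^2. \tag{A.4}$$

Since $|J^c|>2k$, some unit vector supported on $J^c$ is orthogonal to the columns of both $\mathbf B_i$ and $\mathbf B_2$. Hence (A.4) implies $|\sigma_i^2-\sigma_2^2|\lesssim r^2$.

Any unit vector $\mathbf x$ with $\mathbf P_J\mathbf x=\mathbf 0$ is supported on $J^c$ and satisfies $\mathbf B_2^\top\mathbf x=\mathbf 0$. Using (A.4) again, $\|\mathbf B_i^\top\mathbf x\|^2\lesssim r^2$. Therefore

$$\|\mathbf B_i\mathbf B_i^\top-\mathbf P_J\mathbf B_i\mathbf B_i^\top\mathbf P_J\|\le2\|\mathbf B_i\|\,\|(\mathbf I-\mathbf P_J)\mathbf B_i\|\lesssim r.$$

Combining these bounds with (A.3) and $\sqrt{L/n}\le\epsilon\le r$, we get

$$\|\boldsymbol\Sigma_1-\boldsymbol\Sigma_0\|\lesssim\|\mathbf P_J(\boldsymbol\Sigma_1-\boldsymbol\Sigma_0)\mathbf P_J\|+r\lesssim\sqrt{k/n}+r.$$

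In both cases, there is thus an absolute constant $M_0$ such that, for every prior,

$$\mathbb P\big(\|\boldsymbol\Sigma_1-\boldsymbol\Sigma_0\|>M_0\bar\rho\big)\le5/p. \tag{A.5}$$

This proves (i) for any $M\ge M_0$. ∎

**Proof of Theorem 3.1(ii).** We use the following theorem of Fan (1972). Let $\mathcal X$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $\Phi:\mathcal X^2\to\mathbb R$ be lower semicontinuous in its first argument and quasi-concave in its second. Then some $x\in\mathcal X$ satisfies $\sup_y\Phi(x,y)\le\sup_y\Phi(y,y)$.

Take $\mathcal X$ to be the probability measures on the compact set $\Theta_0$, with the weak topology. Let $\psi:[0,\infty)\to[0,1]$ be continuous, equal to $0$ on $[0,M_0\bar\rho]$ and equal to $1$ on $[2M_0\bar\rho,\infty)$. Define

$$\Phi(\Pi,\Pi')=\int\mathbb E_{\theta_0}\Big[\int\psi(\|\boldsymbol\Sigma_\theta-\boldsymbol\Sigma_{\theta_0}\|)\,\Pi(d\theta\mid\mathbf Y_{1:n})\Big]\Pi'(d\theta_0).$$

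This is affine in $\Pi'$. For fixed data, the likelihood is continuous and strictly positive on $\Theta_0$. The inner integral is therefore continuous in $\Pi$, and so is $\Phi$ by dominated convergence.

By (A.5), $\Phi(\Pi,\Pi)\le5/p$ for every $\Pi$. Fan's theorem gives a prior $\Pi_n$ with $\Phi(\Pi_n,\Pi')\le5/p$ for all $\Pi'$. Taking point masses for $\Pi'$ proves (ii) with $M=2M_0$. ∎

**Proof of Theorem 3.2.** The set $\Theta^\star(\zeta)$ is a finite union of closed sets, one for each choice of nonzero columns, so Theorem 3.1 applies. For $\theta\in\Theta^\star(\zeta)$ we have $\lambda_p(\boldsymbol\Sigma_\theta)=\sigma^2$, because $k<p$. Hence $\lambda_j(\boldsymbol\Sigma_\theta)-\lambda_p(\boldsymbol\Sigma_\theta)$ is at least $\zeta$ for $j\le\mathsf K^+(\mathbf B)$ and is zero otherwise.

By Weyl's inequality, $\mathsf K^+(\mathbf B)\ne\mathsf K^+(\mathbf B_0)$ implies

$$\|\boldsymbol\Sigma_\theta-\boldsymbol\Sigma_{\theta_0}\|\ge\zeta/2>Md\epsilon\ge M\bar\rho.$$

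The result follows from Theorem 3.1(ii). ∎

### A.3 Proofs of the lower bounds

We construct models with $\sigma^2=1$ and $\|\mathbf B\|\le1$. By (B3), multiplying their covariance matrices by $c/2$ places them in the class.

**Proof of Theorem 3.3(a)–(c).**

*Step 1: The construction.* The three parts use the following parameters.

| Part | $m$ | $u$ | $g$ | $\ell$ |
|---|---|---|---|---|
| (a) | $\lfloor D\wedge\sqrt{k/D}\rfloor$ | $m^2$ | $1$ | $1/L$ |
| (b) | $D$ | $\lfloor p^\delta\rfloor D^2$ | $1$ | $L$ |
| (c) | $1$ | $1$ | $\lfloor p^\delta\rfloor$ | $L$ |

For a small constant $\kappa\le1/4$ depending only on $\delta$, put

$$k'=Du\le k,\qquad q=\Big\lceil\frac{(s-1)k'}{2m}\Big\rceil,\qquad \tau^2=\frac{\kappa D\ell}{n}.$$

We use $k'$ factors, divided into $u$ blocks of size $D$. Each block has one hub variable, with loading $1/(2\sqrt D)$ on every factor in the block.

There are also $q$ groups of $g$ variables. In group $j$, the variable at position $a_j\in[g]$ has loading $\omega_j\tau$ on each factor in a set $T_j\subset[k']$, where $\omega_j\in\{-1,1\}$. All other loadings are zero. Since $k'/m$ is an integer and $u\le k'/m$, the number of variables used is

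$$u+qg\le sgk'/m\le sD^2p^\delta\le p.$$

Choose the $a_j$ and $\omega_j$ independently and uniformly. Independently of them, choose $(T_1,\dots,T_q)$ uniformly among the sequences of $m$-element sets in which each factor appears at most $s-1$ times.

Call a factor *full* if it appears $s-1$ times. Any $q-1$ sets make at most $(q-1)m/(s-1)<k'/2$ factors full. Since $k'\ge m^3$, admissible sequences can be built one set at a time. Moreover, given the other sets, $T_j$ is a uniform $m$-element subset of the set $F$ of factors that they do not make full, and $|F|>k'/2$.

Every resulting matrix belongs to $\mathcal B(p,k,s,d)$. Since $D\epsilon\le1$, we have $s\tau^2\le\kappa/D$. Thus, for $\mathbf G=\mathbf B^\top\mathbf B$,

$$\max_hG_{hh}\le\frac1{4D}+s\tau^2\le\frac1D,\qquad \max_h\sum_{h'}|G_{hh'}|\le\frac14+sm\tau^2\le\frac12. \tag{A.6}$$

In particular $\|\mathbf B\|\le1$. The same bounds hold after any rows of $\mathbf B$ are deleted.

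*Step 2: Reduction to one sign.* Let $\mathbf z$ have entries $u^{-1/2}$ on the hubs and zero elsewhere. On group $j$, the vector $\boldsymbol\Sigma\mathbf z$ has a single nonzero entry, equal to $\omega_j\mu$ with $\mu=m\tau/(2\sqrt{k'})$.

Given an estimator $\widehat{\boldsymbol\Sigma}$, let $\widehat\omega_j$ be the sign of an entry of largest absolute value of $\widehat{\boldsymbol\Sigma}\mathbf z$ in group $j$. If $\widehat\omega_j\ne\omega_j$, the error on that group has norm at least $\mu/2$. If $N$ of the $q$ signs are wrong, then

$$\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|\ge\frac\mu2\sqrt N\ge\frac{\mu N}{2\sqrt q}.$$

We show below that each sign is wrong with probability at least $1/5$. The Bayes risk is then at least

$$\frac{\mu\sqrt q}{10}\gtrsim\tau\sqrt{sm}\asymp\epsilon\sqrt{\frac{Dm\ell}{L}}.$$

Substituting the parameters in the table gives (a), (b) and (c).

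*Step 3: A likelihood identity.* Fix $j$ and condition on $(T_l,a_l,\omega_l)$ for all $l\ne j$. Let $P_+$ and $P_-$ be the conditional laws of the data given $\omega_j=1$ and $\omega_j=-1$. It suffices to show that their total variation distance is at most $3/5$.

Let $\mathbf A$ be the loading matrix of the variables outside group $j$, and now put $\mathbf G=\mathbf A^\top\mathbf A$. Define

$$\boldsymbol\Gamma=\mathbf A^\top(\mathbf I+\mathbf A\mathbf A^\top)^{-1}\mathbf A=\mathbf G-\mathbf G^2+\mathbf G^3-\cdots.$$

We have $\mathbf 0\preceq\boldsymbol\Gamma\preceq\mathbf G$. This inequality, the series and (A.6) give

$$|\Gamma_{hh'}|\le1/D,\qquad \sum_{h'}|\Gamma_{hh'}|\le1. \tag{A.7}$$

For an $m$-element set $T$, let $f_T(h)=\sum_{h'\in T}|\Gamma_{hh'}|$. Then $\sum_hf_T(h)\le m$.

Multiply the observations outside group $j$ by $(\mathbf I+\mathbf A\mathbf A^\top)^{-1/2}$, so that they become standard normal. The active variable in group $j$ has loading vector $\mathbf b=\pm\tau\mathbf 1_T$ and variance $1+\gamma$, where $\gamma=m\tau^2\le1/8$. Divide it by $\sqrt v$, where $v=1+\gamma$ in parts (a) and (b), and $v=1$ in part (c). The joint covariance matrix of these variables is then $\mathbf I+\mathbf E_T$, where

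$$\mathbf E_T=\begin{pmatrix}\mathbf 0&\mathbf x_T\\ \mathbf x_T^\top&y\end{pmatrix},\qquad \mathbf x_T=v^{-1/2}(\mathbf I+\mathbf A\mathbf A^\top)^{-1/2}\mathbf A\mathbf b,\qquad y=\frac{1+\gamma}{v}-1.$$

Note that $\|\mathbf E_T\|\le\sqrt\gamma+\gamma<1$. The other variables in group $j$ are independent standard normals.

Let $Q$ be the law under which all the transformed data are independent standard normals. Let $\mathcal L_{T,a}$ be the likelihood ratio against $Q$ for support $T$, position $a$ and a fixed sign. Put $\eta=\mathbf x_T^\top\mathbf x_{T'}$, so that $|\eta|\le\gamma$ and $|\eta|\le\tau^2\sum_{h\in T'}f_T(h)$. Gaussian integration and a Schur complement give

$$\mathbb E_Q[\mathcal L_{T,a}\mathcal L_{T',a}]=\det(\mathbf I-\mathbf E_T\mathbf E_{T'})^{-n/2}=\{(1-\eta)^2-y^2\}^{-n/2}.$$

Since $2|\eta|+y^2\le1/2$ and $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$,

$$\mathbb E_Q[\mathcal L_{T,a}\mathcal L_{T',a}]\le\exp\Big\{2n\tau^2\sum_{h\in T'}f_T(h)+ny^2\Big\}. \tag{A.8}$$

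For $a\ne a'$, we have $\mathbb E_Q[\mathcal L_{T,a}\mathcal L_{T',a'}]=1$. Indeed, given the variables outside group $j$, the two ratios are independent with mean one.

*Step 4: Part (c).* Here $m=1$, $f_T\le1/D$ and $ny^2=n\tau^4\le\kappa^2L$. By (A.8),

$$\chi^2(P_\pm,Q)\le\frac{p^{3\kappa}-1}{g}\le6\kappa L\,p^{3\kappa-\delta}\le\frac14$$

for small $\kappa$. Total variation is at most $\frac12\sqrt{\chi^2}$, so the distance between $P_+$ and $P_-$ is at most $1/2$.

*Step 5: Parts (a) and (b).* Here $y=0$. By Hoeffding (1963, Theorem 4), the moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement. Thus, for $f\ge0$ and a uniform $m$-element subset $T$ of $F$,

$$\mathbb E\exp\Big\{\sum_{h\in T}f(h)\Big\}\le\exp\Big\{\frac{2m}{k'}\sum_h\big(e^{f(h)}-1\big)\Big\}. \tag{A.9}$$

Call $T$ *regular* if $\max_hf_T(h)\le\xi/D$, where $\xi=16L$ in part (a) and $\xi=12/\delta$ in part (b). Put $\nu=2m/u$. By (A.7), (A.9) and convexity,

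$$\mathbb E\,e^{\lambda Df_T(h)}\le\exp\{\nu(e^\lambda-1)\}\quad\text{for all }\lambda>0.$$

Take $\lambda=\log(\xi/\nu)$ and use a union bound over $h$. The probability $\pi$ that $T$ is not regular satisfies

$$\pi\le k'(e\nu/\xi)^\xi\le p^{-10}.$$

Here we used $k'\le p^2$, together with $\nu\le2$ in part (a) and $\nu\le4p^{-\delta}$ in part (b).

For regular $T$, apply (A.9) to $T'$ with $f=2n\tau^2f_T$, and use $e^x-1\le xe^x$. The average of (A.8) over $T'$ is at most $e^\Lambda$, where

$$\Lambda=\frac{2m}{k'}\cdot2n\tau^2m\cdot e^{2n\tau^2\xi/D}=4\kappa\ell\,\frac{m^2}{u}\,e^{2\kappa\ell\xi}.$$

In part (a), $\Lambda\le4\kappa e^{32\kappa}$. In part (b), $\Lambda\le8\kappa L\,p^{24\kappa/\delta-\delta}$. In both cases $\Lambda\le1/10$ for small $\kappa$, uniformly in $p$.

Let $\widetilde P_\pm$ be the mixtures with $T$ conditioned to be regular. They are within total variation distance $\pi$ of $P_\pm$, and

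$$\chi^2(\widetilde P_\pm,Q)\le(1-\pi)^{-2}e^\Lambda-1\le1/4.$$

The distance between $P_+$ and $P_-$ is therefore at most $1/2+2\pi\le3/5$. ∎

**Proof of Theorem 3.3(d) and (3.2).** Let $m=d\wedge n$ and $\tau^2=1/(2n)$. Use $m$ factors. Let the first $m$ rows of $\mathbf B$ be $2^{-1/2}\mathbf I_m$ and the next row be $\tau\boldsymbol\omega^\top$, with $\boldsymbol\omega$ uniform on $\{-1,1\}^m$. All other rows are zero. Then $\mathbf B\in\mathcal B(p,k,s,d)$ and $\|\mathbf B\|\le1$.

Given the first $m$ variables $\mathbf X\sim\mathsf N(\mathbf 0,\frac32\mathbf I)$, the next one is normal with mean $(\sqrt2/3)\tau\boldsymbol\omega^\top\mathbf X$ and variance $1+2m\tau^2/3$. Changing one sign therefore gives a Kullback–Leibler divergence of at most $2n\tau^2/3=1/3$. By Pinsker's inequality, every estimator of a sign errs with probability at least $1/4$.

Column $m+1$ of $\boldsymbol\Sigma$ contains the vector $\tau\boldsymbol\omega/\sqrt2$. The argument of Step 2 gives a risk $\gtrsim\tau\sqrt m$, which is (d).

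Finally, (B3) gives $p^\delta D^3\le p^2$, so (b) applies when $k=p^2$. Since $D\epsilon\asymp1\wedge d\epsilon$, this is the lower bound in (3.2). The upper bound is $\mathcal R\lesssim c\rho$ when $d\epsilon\le1$, and $\mathcal R\le c$ otherwise. ∎

**Proof of Corollary 3.4.** In (i), $k\epsilon=O(1)$, so $D$ is of order $k$. Theorem 3.3(c) gives the lower bound, and $\bar\rho\le2\sqrt k\,\epsilon$ gives the upper bound.

In (ii), $k\epsilon\to\infty$, so $\rho\asymp1\wedge k^{1/4}\epsilon^{3/4}$ and

$$\frac{\bar\rho}{\sqrt k\,\epsilon}\le(k\epsilon)^{-1/4}+(s\log p)^{-1/2}\to0.$$

Parts (a) and (d) of Theorem 3.3 give $\mathcal R\gtrsim c\bar\rho/\log p$. ∎
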